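# PROBABILITY-ONE HOMOTOPIES AND THE APPROXIMATION OF SINGULAR SOLUTIONS OF COMPACT ANALYTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal error estimates for discretized nonlinear equations assume that the solution is nonsingular, or singular of a known type. Without this assumption the discrete solutions can converge with arbitrarily low order. This paper shows that the lost order can be recovered for compact analytic equations with an a priori bound and analytic discretizations consistent of order $q$, whatever the singularity and whether or not the solutions are isolated. With probability one, a problem independent linear combination of points on the discrete homotopy zero curve is within $h^{q-o(1)}$ of an exact solution. Given a rough localization, the discrete problem also determines the entire solution set to within $O(h^q)$ in the Hausdorff distance, by a rule that is not claimed to be efficient. For the steady Navier-Stokes equations at any viscosity, standard estimates for the linear Stokes problem then suffice for an optimal order method with only one fine mesh Stokes solve. The estimates are asymptotic, with problem dependent constants, and no rate is possible if analyticity is weakened to $C^\infty$.

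**Key words.** probability-one homotopy, singular solution, discretization error, finite elements, Navier-Stokes equations, real analytic set

**AMS(MOS) subject classifications.** 65H20, 65J15, 65N30, 32C05

## 1. Introduction.

In his convergence theory for nonlinear programming, Watson [21] points to a second gap that he leaves open. The systems to which homotopy algorithms are applied usually come from discretizing a physical model, and few convergence theorems are phrased in terms of that model. Two-point boundary value problems are an exception [22]. A theorem at the level of the model should assume only what can be checked on the model, and should conclude that the computed answer is as close to a true solution as the mesh allows.

The obstacle is nonsingularity. Energy estimates show that a solution exists, but not that the linearization there is invertible. In [21] the corresponding rank condition at $\lambda=1$ is used for finite arc length, and in approximation theory it is needed for the rate. Brezzi, Rappaz, and Raviart [3] treat nonsingular branches, limit points, and simple bifurcation points; see also [5]. Other singularities of known type are handled by extended systems [12]. For an isolated solution of nonzero index, degree theory gives convergence without a rate [16]. The loss is real: §4 exhibits convex problems on which finite element solutions converge with an order as small as desired.

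The purpose of this paper is to remove every assumption on the singularity when the model is analytic. The hypotheses, stated in §2, are compactness, analyticity, an a priori bound, and consistency of order $q$. There are two main results.

The first is an algorithm (Theorem 4.1). The zero curve of the discretized canonical homotopy is stopped short of $\lambda=1$, and points on it are combined with weights that depend only on the mesh size $h$. With probability one the result is within $h^{q-o(1)}$ of an exact solution. The work is $h^{-o(1)}$ applications of the discrete operator, its derivative, and the adjoint. In the finite element applications given here, $q$ exceeds the energy norm order, so the energy norm error is of fully optimal order.

The second result concerns all solutions at once (Theorem 6.1). The solution set may have any finite dimension and may contain isolated points that disappear under discretization. Given a fixed rough localization, the discrete problem still determines this set to within $O(h^q)$. This is a statement about information, and no efficient implementation is claimed. It rests on a fact of independent interest (Theorem 5.1): analytic functions with compact real zero sets fall into countably many closed classes, on each of which the zero set is a Lipschitz function of the function.

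Several ingredients are known.

- Probability-one homotopies are due to Chow, Mallet-Paret, and Yorke [6]. The fractional power structure of analytic solution curves in Banach spaces is due to Dancer [7]; see [4].
- Extrapolation of such series is the endgame of Morgan, Sommese, and Wampler [18]. Deflation [17] and the recent corank-one endgame [15] are alternatives for a fixed finite dimensional system.
- Gaining an order by iteration goes back to Sloan [20], and the use of two meshes to Xu [23].
- Kahan [14] observed that multiple roots of a polynomial are well conditioned under perturbations that preserve multiplicities. Theorem 5.1 extends this to analytic functions of several variables. Related results for finite dimensional families are in [8] and [19]. The classes used here come from Zariski equisingularity [19], and the proof adapts Jung's method [13] to compare two functions that are not joined by a given family.

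After the background in §2, the undiscretized curve is treated in §3 and the discretized curve in §4. Sections 5 and 6 treat the whole solution set. Section 7 gives the application to fluid flow and the limits of the theory.

## 2. Background and notation.

Let $E^d$ be Euclidean space, $Y$ a real separable Hilbert space, and $Y_0$ a Banach space with norm $\|\cdot\|_0$, densely and continuously embedded in $Y$. The same symbols denote the norms of the complexifications. The Hausdorff distance is $\operatorname{dist}_H$. Constants may depend on the problem and the homotopy parameter, but not on $h$.

The model and its discretization are
$$g=T(g),\qquad g=T_h(g),\qquad T,T_h:Y\to Y.$$
Typically $T=G\circ S$ and $T_h=G\circ S_h$, where $S$ solves a linear boundary value problem, $S_h$ is its finite element version, and $G$ is the nonlinearity. Then $g$ is a load, $u=Sg$ is the physical unknown, and $Y_0$ is a space of smooth loads. The hypotheses are as follows.

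**(H1)** $T$ maps bounded sets to relatively compact sets. $T$ and all the $T_h$ extend holomorphically to one open neighborhood of $Y$ in its complexification.

**(H2)** The solutions $g$ of $g=\lambda T(g)+(1-\lambda)a$, with $0\le\lambda\le1$ and $\|a\|_0\le1$, form a bounded subset of $Y$.

**(H3)** There are $\sigma,q>0$ such that every point of $Y$ has a complex neighborhood on which $\|T_h(g)-T(g)\|\le Ch^\sigma$, and on which, for every $R$,
$$\|T_h(g)-T(g)\|\le C_Rh^q\quad\text{if }\ \|g-\lambda T(g)\|_0\le R\ \text{ for some }\lambda\in[0,1].$$

Thus order $q$ is required only at solutions of smoothly loaded problems. Each $DT(g)$ is a compact operator. By Cauchy's estimates, every compact subset of $Y$ has a neighborhood of fixed radius on which $DT_h-DT=O(h^\sigma)$ and the first two derivatives of $T$ and $T_h$ are uniformly bounded.

Three standard facts are needed.

LEMMA 2.1 (see [2]). *Near a point $p$, and apart from $p$, a semianalytic set of dimension at most one is a finite union of arcs $\{x(s)\mid 0<s<\delta\}$, with $x$ analytic at $0$ and $x(0)=p$.*

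LEMMA 2.2 (analytic Fredholm theorem). *If $A(s)$ is a holomorphic family of compact operators on a disc and $I-A(s)$ is invertible for some $s$, then $(I-A(s))^{-1}$ is meromorphic.*

LEMMA 2.3 (Hermite). *Let $a_1,\dots,a_l$ be distinct complex numbers with positive integer multiplicities $\mu_i$. Put $p_k=\sum_i\mu_ia_i^k$, $\Delta_e=\det(p_{i+k})_{0\le i,k<e}$, and $\Delta_0=1$. Then $\Delta_e=0$ for $e>l$, and*
$$\Delta_l=\prod_i\mu_i\prod_{i<k}(a_i-a_k)^2 .$$

The last lemma follows by factoring the matrix through a Vandermonde matrix.

## 3. The undiscretized problem.

Fix $b_1,b_2,\ldots\in Y_0$ with dense span in $Y$ and $\sum\|b_j\|_0\le1$. The homotopy map is the canonical one,
$$\rho_a(\lambda,g)=\lambda\big(g-T(g)\big)+(1-\lambda)(g-a),\qquad a=\sum_{j\le n}\alpha_jb_j, \tag{3.1}$$
with the $\alpha_j$ independent and uniform on $(-1,1)$. The following theorem combines the ideas of [6] and [7] in the form needed later.

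THEOREM 3.1. *Assume* (H1) *and* (H2). *There is $n_0$ such that for $n_0\le n\le\infty$ and almost all $a$, there is a zero curve $\gamma$ of $\rho_a$ from $(0,a)$, along which $D\rho_a$ is onto. It has finite arc length and converges to a point $(1,\bar g)$ with $\bar g=T(\bar g)$. Its final part is a graph $(1-t,g(t))$, $0<t\le t_*$, on which*
$$g(t)=\bar g+\sum_{k\ge1}g_kt^{k/c},\qquad \|g_k\|\le M^k,\qquad \big\|D_g\rho_a(1-t,g(t))^{-1}\big\|\le Mt^{-\kappa}, \tag{3.2}$$
*for some positive integer $c$ and constants $M,\kappa\ge1$.*

*Proof.* The sums $\sum\alpha_jb_j$ with all $|\alpha_j|\le1$ form a compact set. By (H1) and (H2), the zeros in $[0,1]\times Y$ of all the corresponding maps $\rho_a$ also form a compact set. At each such zero the range of $I-\lambda DT(g)$ is closed and of finite codimension, so together with finitely many $b_j$ it spans $Y$. Surjectivity is an open condition, so one list $b_1,\dots,b_{n_0}$ serves for all the zeros.

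Fix the $\alpha_j$ with $j>n_0$. The zeros $(\alpha_1,\dots,\alpha_{n_0},\lambda,g)$ with $0<\lambda<1$ form a smooth manifold of dimension $n_0+1$. Apply Sard's theorem to its projection on the first $n_0$ coordinates, and then Fubini's theorem. For almost all $a$, $D\rho_a$ is onto at every zero with $0<\lambda<1$. The only zero with $\lambda=0$ is $(0,a)$, where $D_g\rho_a=I$. Hence the component $\gamma$ of $(0,a)$ is a half line, closed in $[0,1)\times Y$. By compactness $\lambda\to1$ along $\gamma$, and there is an accumulation point $(1,\bar g)$.

Near this point, Lyapunov-Schmidt reduction embeds a finite dimensional analytic set $\{\Phi(t,x)=0\}$ analytically onto the zero set, with $t=1-\lambda$. Its part in $t>0$ is one dimensional, so Lemma 2.1 applies. One of the arcs meets $\gamma$, and therefore lies in $\gamma$. Since $\lambda\to1$ along this arc, it contains a final part of $\gamma$. Reparametrizing so that $t=s^c$ gives the series, the convergence of $\gamma$, and finite arc length.

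On the graph, the kernel of $D\rho_a$ is spanned by a tangent with nonzero $\lambda$ component. So $D_g\rho_a$ is injective, hence invertible. By Lemma 2.2 its inverse has at most a pole at $s=0$. ☐

Only $n_0$ random numbers are needed, independently of any mesh. The choice $n=\infty$ avoids having to know $n_0$.

## 4. The discretized problem.

Let $\rho_{a,h}$ be (3.1) with $T_h$ in place of $T$. Let $\gamma_h$ be its zero curve from $(0,a)$, continued as long as $D\rho_{a,h}$ is onto. The obvious algorithm follows $\gamma_h$ to $\lambda=1$, and this can lose almost all of the order.

For an odd integer $p\ge3$, consider
$$-u''-u+(u-\sin x)^p=0,\qquad u(0)=u(\pi)=0. \tag{4.1}$$
This is the Euler equation of a strictly convex functional, and its solution is $\sin x$. Use linear elements on a uniform mesh. The interpolant $\phi$ of $\sin x$ is a discrete eigenfunction of $-d^2/dx^2$, with eigenvalue $\mu_h=1+h^2/12+O(h^4)$. Testing the Galerkin equations with $\phi$ gives
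$$(\mu_h-1)\int u_h\phi=-\int(u_h-\sin x)^p\phi .$$
If $u_h$ is uniformly close to $\sin x$, the left side is at least a positive multiple of $h^2$. So the error is at least a multiple of $h^{2/p}$ in the maximum norm, and hence in $H^1$. Yet (H1)–(H3) hold with $Y=H^{-1}$, $Y_0=L^2$, $G(u)=u-(u-\sin x)^p$, and $q=2$.

The remedy is to use $\gamma_h$ only where it is accurate. Let $g_h(t)$ be the $g$ component of the first point of $\gamma_h$ with $\lambda=1-t$.

LEMMA 4.1. *Assume* (H1)–(H3), *let $a$ be as in Theorem* 3.1, *and put $\theta=\sigma/(3\kappa)$. There is $t'>0$ such that for small $h$ and $h^\theta\le t\le t'$, the point $g_h(t)$ exists and*
$$\|g_h(t)-g(t)\|\le Ct^{-\kappa}h^q,\qquad \|D_g\rho_{a,h}(1-t,g_h(t))^{-1}\|\le Ct^{-\kappa}.$$
*Up to this point $\gamma_h$ has length $O(t^{-\kappa})$, and $D\rho_{a,h}$ has a right inverse of norm $O(t^{-\kappa})$.*

*Proof.* Consider first the compact arc of $\gamma$ from $(0,a)$ to $(1-t_*,g(t_*))$. Choose a smooth field of hyperplanes transversal to it, of the form $\lambda=\text{const}$ at both ends. Since $T_h\to T$ in $C^1$ near the arc, the implicit function theorem gives one nearby zero of $\rho_{a,h}$ on each hyperplane. These zeros form an initial arc of $\gamma_h$, of bounded length, with uniformly bounded right inverses. On it $\lambda<1-t'$ for some fixed $t'>0$.

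For $h^\theta\le t\le t_*$, put $A_t=D_g\rho_a(1-t,g(t))$. On the ball of radius $\delta t^\kappa$ about $g(t)$,
$$\|I-A_t^{-1}D_g\rho_{a,h}\|\le Ct^{-\kappa}(h^\sigma+\delta t^\kappa)\le\tfrac12,$$
if $\delta$ and then $h$ are small. The map $g\mapsto g-A_t^{-1}\rho_{a,h}(1-t,g)$ moves the center by $O(t^{-\kappa}h^\sigma)=o(t^\kappa)$, so it is a contraction of the ball. Its fixed points form a smooth graph that continues the initial arc.

Since $g(t)-(1-t)T(g(t))=ta$, (H3) shows that the center in fact moves by $O(t^{-\kappa}h^q)$. This gives the error bound. The displayed inequality gives the bound on the inverse, which also bounds the slope of the graph. ☐

It remains to extrapolate to $t=0$ without knowing $c$ or $\kappa$. The idea is to cancel all fractional powers with small denominators at once, at nodes that tend to zero more slowly than any power of $h$. For small $h$ put
$$L=\log_2(1/h),\qquad m=\lceil\log_2L\rceil,\qquad K=\lceil\sqrt L\,\rceil .$$
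Let $\mathcal E$ be the set of rationals in $(0,K]$ with denominator at most $m$. It has $J\le m^2K$ elements. Define Richardson weights, nodes, and the approximation by
$$\sum_{j=0}^Jw_jz^j=\prod_{\beta\in\mathcal E}\frac{z-2^{-\beta}}{1-2^{-\beta}},\qquad t_j=2^{-m^2K-j},\qquad \hat g_h=\sum_{j=0}^Jw_j\,g_h(t_j). \tag{4.2}$$
The nodes and weights depend on nothing but $h$.

THEOREM 4.1. *Assume* (H1)–(H3) *and $n\ge n_0$. For almost all $a$ and all sufficiently small $h$, $\hat g_h$ is defined and*
$$\|\hat g_h-\bar g\|\le h^q\exp\big(C\sqrt L\,\log^3L\big)=h^{q-o(1)},$$
*where $\bar g$ is the exact solution of Theorem* 3.1.

*Proof.* For small $h$, $m\ge c$ and all the nodes lie in $[h^\theta,t']$. Since $1-2^{-\beta}\ge1/(2m)$ for $\beta\in\mathcal E$,
$$\sum|w_j|\le(4m)^J=2^{O(m^3K)}.$$
By (4.2), $\sum w_j=1$ and $\sum w_jt_j^\beta=0$ for $\beta\in\mathcal E$. So the terms of (3.2) with $k\le cK$ cancel. When $Mt^{1/c}\le\frac12$, the remaining terms sum to at most $(M^ct)^K$ in norm. Hence
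$$\Big\|\sum w_jg(t_j)-\bar g\Big\|\le2^{-m^2K^2+O(m^3K)}\le h^{m^2/2},$$
which is eventually below $h^q$. Finally $t_j\ge2^{-2m^2K}$, so Lemma 4.1 gives
$$\sum|w_j|\,\|g_h(t_j)-g(t_j)\|\le2^{O(m^3K)}h^q. \qquad ☐$$

COROLLARY 4.1. *In exact arithmetic, an approximation with the same error bound can be computed from $h^{-o(1)}$ evaluations of $T_h$ and products with $DT_h$ and its adjoint.*

*Proof.* Put $B=t_J^{-\kappa}=2^{O(m^2K)}$. By Lemma 4.1, the arc of $\gamma_h$ up to $t=t_J/2$ has length $O(B)$, and the Jacobian bordered by the unit tangent has an inverse of norm $O(B)$. Second derivatives are bounded, so the curvature is $O(B)$.

Use the Euler-Newton method [1] with the constant step $\delta=2^{-m^3K}$. Note that $B^r\delta\to0$ for every fixed $r$. Each predictor lands within $O(B\delta^2)$ of the arc, while Newton's method on the normal hyperplane converges quadratically from a distance of order $1/B$. Thus each step advances by $(1+o(1))\delta$, and $O(\log L)$ corrections give accuracy $h^m$. When a node is passed, Newton's method with $\lambda$ fixed gives $g_h(t_j)$ to the same accuracy. These errors are negligible in (4.2).

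There are $O(B/\delta)$ steps. Every linear system has condition number $O(B)$, so conjugate gradients on the normal equations solves it to the required accuracy with $O(BmL)$ products. All these factors are $h^{-o(1)}$. ☐

For (4.1), $S_h\hat g_h$ has error $O(h)$ in $H^1$ and $h^{2-o(1)}$ in $L^2$, for every $p$. It does not solve the discrete equations, and by the lower bound above it cannot.

The probability-one property is what makes the proof work. It reduces an arbitrary singularity to a single curve, whose behavior at its end is governed by the two numbers $c$ and $\kappa$. The parameters in (4.2) were chosen to cover all values of these numbers, and are not meant as practical settings.

## 5. Zero sets of analytic functions.

One curve gives one solution. Recovering all solutions requires a stability property of the entire zero set, uniform up to its singular points.

Fix an open set $\Omega\subset\mathbb C^d$, $d\ge1$, invariant under conjugation, and a compact set $X\subset\Omega\cap E^d$. A holomorphic map is *real* if it commutes with conjugation. Let $\mathcal F$ be the set of bounded real holomorphic functions on $\Omega$ that have a zero in $X$ and none on its boundary $\partial X$ in $E^d$. Write $Z(\psi)$ for the zero set of $\psi$ in $X$, and $\|\psi\|$ for the supremum norm on $\Omega$. The map $\psi\mapsto Z(\psi)$ is in general not even continuous. Nevertheless the following holds.

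THEOREM 5.1. *$\mathcal F$ is the union of countably many norm closed sets $\mathcal M$, each having a constant $C_{\mathcal M}$ such that*
$$\operatorname{dist}_H\big(Z(\psi),Z(\tilde\psi)\big)\le C_{\mathcal M}\|\psi-\tilde\psi\|\qquad\text{for all }\psi,\tilde\psi\in\mathcal M .$$

The classes are constructed first. Take linear coordinates with rational coefficients, and closed discs $D_1,\dots,D_d$ with rational real centers and rational radii. Put $D^j=D_1\times\dots\times D_j$, and suppose $D^d\subset\Omega$. Start with $\psi_d=\psi$.

Suppose $\psi_j$ is holomorphic near $D^j$ and has no zero on $D^{j-1}\times\partial D_j$. The power sums of the zeros of $\psi_j(x',\cdot)$ in $D_j$ are
$$p_k(x')=\frac1{2\pi i}\oint_{\partial D_j}z^k\,\frac{\partial_z\psi_j(x',z)}{\psi_j(x',z)}\,dz . \tag{5.1}$$
They are real and holomorphic near $D^{j-1}$. Form the determinants of Lemma 2.3, let $e_j$ be the largest $e$ with $\Delta_e\not\equiv0$, and put $\psi_{j-1}=\Delta_{e_j}$. Wherever $\psi_{j-1}(x')\ne0$, there are exactly $e_j$ distinct zeros. Call the polydisc *adapted* to $\psi$ if this construction is possible for $j=d,\dots,1$. It then ends with a nonzero constant $\psi_0$.

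Every $x\in X$ is interior to an adapted polydisc. Indeed, $\psi$ does not vanish identically near $x$, because the component of $\Omega\cap E^d$ through $x$ meets $\partial X$. Choose the last axis in a rational direction such that $\psi$ is not identically zero on the line through $x$. Choose a small disc $D_d$ around $x_d$ with no zero on its boundary. Then $\psi_{d-1}$ is defined and not identically zero near $(x_1,\dots,x_{d-1})$. Repeat inside this neighborhood, changing only the remaining coordinates.

A *class* is specified by finitely many polydiscs whose interiors cover $X$, integers $e_1,\dots,e_d$ for each of them, and a positive integer $M$. Its members are the $\psi\in\mathcal F$ to which the polydiscs are adapted with these integers, and for which
$$\|\psi\|\le M,\qquad |\psi|\ge\tfrac1M\ \text{ on }\partial X,\qquad |\psi_j|\ge\tfrac1M\ \text{ on }D^{j-1}\times\partial D_j,\qquad|\psi_0|\ge\tfrac1M .$$
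There are countably many classes, and they cover $\mathcal F$.

By (5.1), Cauchy's estimates, and downward induction, each $\psi_j$ is holomorphic and uniformly bounded on a neighborhood of $D^j$ that depends only on the class. There it depends continuously on $\psi$ for locally uniform convergence, and
$$|\psi_j-\tilde\psi_j|\le C\|\psi-\tilde\psi\|. \tag{5.2}$$
The defining conditions, including the identities $\Delta_e\equiv0$ for $e>e_j$, pass to limits. By Montel's theorem each class is compact for locally uniform convergence, and in particular norm closed.

The Lipschitz bound will be proved along sequences. Let $\psi^\ell$ and $\tilde\psi^\ell$ lie in one class and converge locally uniformly to the same limit, and put $\varepsilon_\ell=\|\psi^\ell-\tilde\psi^\ell\|$. A *family* $F$ is a pair of sequences $F^\ell,\tilde F^\ell$ of holomorphic maps on a fixed neighborhood of a point, converging uniformly to a common limit $F^\infty$, with
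$$F^\ell-\tilde F^\ell=O(\varepsilon_\ell).$$
Sums, products, and compositions are formed member by member, tilde with tilde, and are again families. By (5.2), each $\psi_j$ is a family. A scalar family is a *unit* if $F^\infty$ is nonzero at the base point. A family at $0\in\mathbb C^r$ is *monomial* if it is a fixed monomial $s^\beta$ times a unit. Neighborhoods will be shrunk, and subsequences taken, without comment.

LEMMA 5.1. *Let real points $x^\ell$ converge to an interior point of one of the polydiscs, with $\psi_j^\ell(x_1^\ell,\dots,x_j^\ell)\ne0$ for all $j$ and $\ell$. For each $j=0,\dots,d$, along a subsequence, there are $r\ge0$, a real family $\pi$ at $0\in\mathbb C^r$ with values in $\mathbb C^j$, and points $s^\ell\to0$ with positive coordinates, such that*
$$\pi^\ell(s^\ell)=(x_1^\ell,\dots,x_j^\ell)\qquad\text{and}\qquad\psi_j\circ\pi\ \text{ is monomial.}$$

*Proof.* For $j=0$ take $r=0$. Suppose that $\pi$ and $s^\ell$ have been found for $j-1$, and put $e=e_j$. Work on a polydisc about $0$ on which all members of the unit in $\psi_{j-1}\circ\pi$ are zero free.

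(i) *The zeros form families.* Off the coordinate hyperplanes, every member of $\psi_j(\pi(s),\cdot)$ has exactly $e$ distinct zeros in $D_j$. These are locally holomorphic in $s$, with locally constant multiplicities. Replace each variable $s_k$ by $s_k^{e!}$, and lift the points $s^\ell$ by positive roots. This makes the monodromy trivial. The zeros become bounded single valued functions $a_1,\dots,a_e$, which extend holomorphically across the hyperplanes.

By Montel's theorem the $a_i^\ell$ and $\tilde a_i^\ell$ may be assumed to converge, with constant multiplicities. By the product formula in Lemma 2.3, the limits of the $a_i^\ell$ are distinct off the hyperplanes, and so are the limits of the $\tilde a_i^\ell$. Both lists are therefore the zeros of the limit function, with its multiplicities $\mu_i$. Label them correspondingly.

On a torus $|s_1|=\dots=|s_r|=\text{const}$, the limit zeros are uniformly separated. There $\mu_ia_i^\ell(s)$ and $\mu_i\tilde a_i^\ell(s)$ are given by integrals like (5.1), with $k=1$, over one small circle about $a_i^\infty(s)$. The denominators are bounded away from zero. Hence $a_i^\ell-\tilde a_i^\ell=O(\varepsilon_\ell)$ on the torus, and by the maximum principle throughout the enclosed polydisc. So each $a_i$ is a family.

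(ii) *Their differences are monomial.* For $i\ne k$, each member of $a_i-a_k$, and its limit, vanishes only on the coordinate hyperplanes. It is therefore a monomial times a zero free function. The exponents are winding numbers on the torus, so for large $\ell$ they agree with those of the limit. The quotients form a family by the maximum principle. Similarly,
$$\psi_j(\pi(s),z)=U(s,z)\prod_i\big(z-a_i(s)\big)^{\mu_i}, \tag{5.3}$$
where $U$ and its limit are zero free for $z\in D_j$. The maximum principle in $z$ shows that $U$ is a family.

(iii) *A new variable.* Relabel so that $a_1^\ell(s^\ell)$ is a zero nearest to $x_j^\ell$. Conjugation permutes the zeros, and for large $\ell$ the permutation is that of the limit. Let $a_{1^*}$ be the conjugate of $a_1$, and put $c=(a_1+a_{1^*})/2$. This is a real family. (If $e=0$, let $c$ be the center of $D_j$.) With $R$ the diameter of $D_j$, substitute
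$$z=c(s)\pm Rv,$$
choosing the sign so that $x_j^\ell$ corresponds to a value $v^\ell\in[0,1]$. Either all $v^\ell$ are positive, or all are zero. In the second case omit the variable $v$. For each $i$,
$$z-a_i=\pm Rv+\tfrac12(a_{1^*}-a_1)+(a_1-a_i). \tag{5.4}$$
Each term on the right is either absent, or a monomial in $(s,v)$ times a unit. At least one term is present, since $x_j^\ell\ne a_i^\ell(s^\ell)$. Because $x_j^\ell$ is real and $a_1^\ell(s^\ell)$ is nearest to it, at $(s^\ell,v^\ell)$ every term has modulus at most
$$2\,|x_j^\ell-a_i^\ell(s^\ell)|. \tag{5.5}$$

(iv) *Ordering the monomials.* List the exponents of all the monomials in (5.4) as $\beta_1,\beta_2,\dots$, so that along a subsequence the vectors $-\log(s^\ell,v^\ell)$, taken componentwise, lie in the cone
$$\{\xi\mid \text{all }\xi_k\ge0,\quad \beta_1\cdot\xi\le\beta_2\cdot\xi\le\cdots\}.$$
This rational polyhedral cone is generated by finitely many vectors $\xi^{(p)}$ with nonnegative integer entries. Substitute $\prod_p\zeta_p^{\xi^{(p)}_k}$ for the $k$th variable of $(s,v)$. Each listed monomial then divides the next. The points $(s^\ell,v^\ell)$ lift to points $\zeta^\ell$ with coordinates in $(0,1]$, which may be assumed to converge to some $\zeta^\infty$. Since $s(\zeta^\infty)=0$, all the families pull back to families at $\zeta^\infty$.

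Factor out of (5.4) the first listed monomial that occurs in it, and call the quotient $V_i$. By (5.5), $|V_i^\ell(\zeta^\ell)|$ is bounded away from zero. Hence $V_i^\infty(\zeta^\infty)\ne0$. By (5.3), the real family $(\pi,z)$ turns $\psi_j$ into a monomial in $\zeta$ times a unit at $\zeta^\infty$.

Finally translate $\zeta^\infty$ to the origin. The variables with $\zeta_p^\infty\ne0$ now occur only in the unit. For each of them, make the translated values positive by a change of sign, or set the variable to zero if these values all vanish. This completes the induction. ☐

*Proof of Theorem* 5.1. Suppose a class has no Lipschitz constant. Then it contains $\psi^\ell,\tilde\psi^\ell$ with points $y^\ell\in Z(\psi^\ell)$ such that
$$\operatorname{dist}\big(y^\ell,Z(\tilde\psi^\ell)\big)>\ell\,\varepsilon_\ell>0. \tag{5.6}$$
Since $X$ is bounded, $\varepsilon_\ell\to0$. Along a subsequence the functions have a common limit, and $y^\ell$ converges to a zero of that limit. This zero is interior to $X$ and to one of the polydiscs.

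The real zeros of each $\psi_j^\ell$ are nowhere dense. So there are points $x^\ell$ satisfying the hypothesis of Lemma 5.1, with
$$\|x^\ell-y^\ell\|\le\varepsilon_\ell,\qquad|\psi^\ell(x^\ell)|\le(\varepsilon_\ell)^\ell .$$
The lemma with $j=d$ gives $\psi\circ\pi=s^\beta U$, with $U$ a unit. Thus $(s^\ell)^\beta=O((\varepsilon_\ell)^\ell)$, and some coordinate $s_k^\ell$ with $\beta_k>0$ is $O(\varepsilon_\ell)$. Let $\hat s^\ell$ be $s^\ell$ with that coordinate replaced by zero. Then $\tilde\pi^\ell(\hat s^\ell)$ is a real zero of $\tilde\psi^\ell$. It is within $O(\varepsilon_\ell)$ of $\pi^\ell(s^\ell)=x^\ell$, and it lies in $X$ for large $\ell$. This contradicts (5.6). ☐

The decisive step is (i). Multiple zeros are ill conditioned where they collide. But after a change of variables both functions have their collisions on the same hyperplanes, and the maximum principle carries the estimate in from a torus where no collision occurs.

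## 6. The whole solution set.

A discretization does not respect the classes of Theorem 5.1, which is why its zeros are inaccurate. Since there are only countably many classes, however, a suitable one can be identified in the limit.

Let $Z=\{g\in Y\mid g=T(g)\}$. Under (H1) and (H2) this set is nonempty and compact. The reduction to finitely many modes used below is classical; for fluid flow see [10].

THEOREM 6.1. *There is a rule that forms a set $Z_h\subset Y$ from $T_h$, $h$, $q$, and a finite list of rational numbers, and that has the following property. Whenever* (H1) *and* (H3) *hold and $Z$ is nonempty and compact, there is a list, independent of $h$, for which*
$$\operatorname{dist}_H(Z_h,Z)=O(h^q).$$
*The list specifies only a number of modes and a neighborhood of $Z$.*

*Proof.* Choose a rational $r>0$ such that the estimates of §2 hold within complex distance $3r$ of $Z$, and such that $DT$ differs from $DT(g)$ by at most $1/16$ within that distance of any $g\in Z$. Let $P$ be the orthogonal projection on the span of an initial segment of the $b_j$, long enough that $P\ne0$ and
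$$\|(I-P)g\|\le r/8,\qquad\|(I-P)DT(g)\|\le1/16\qquad\text{for all }g\in Z.$$
This is possible because $Z$ is compact and the operators $DT(g)$ are compact. Identify the range of $P$ with $E^d$.

Let $\Omega\supset PZ$ be a finite union of open complex balls, with rational real centers and rational radii, lying within distance $r$ of $PZ$. Let $X\subset\Omega$ be a finite union of closed rational boxes with $PZ$ in its interior. The list records $r$, $P$, $\Omega$, and $X$.

For $x\in\Omega$, the map $w\mapsto(I-P)T(x+w)$ sends the ball $\|w\|\le r$ of the complexified kernel of $P$ into the ball of radius $r/2$, with Lipschitz constant $1/8$. Its fixed point $w(x)$ is real and holomorphic. Put
$$\varphi(x)=x-PT(x+w(x)),\qquad\psi=\sum_i\varphi_i^2 .$$
Then $\psi\in\mathcal F$ and $Z=\{x+w(x)\mid x\in Z(\psi)\}$. For small $h$, the same construction with $T_h$ gives $w_h$ and $\psi_h$. The point $g=x+w(x)$ satisfies $g-T(g)=\varphi(x)$, which is bounded in $Y_0$. So (H3) and the contraction property give
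$$\sup_\Omega\|w_h-w\|\le C_0h^q,\qquad\|\psi_h-\psi\|\le C_0h^q .$$

Enumerate the classes as $\mathcal M_1,\mathcal M_2,\dots$, with each class repeated infinitely often. The rule takes the least $i$ for which some $\tilde\psi\in\mathcal M_i$ satisfies $\|\tilde\psi-\psi_h\|\le ih^q$, chooses such a $\tilde\psi$, and returns
$$Z_h=\{x+w_h(x)\mid x\in Z(\tilde\psi)\}.$$
If any step is undefined, it returns $\{0\}$.

Fix $i_*\ge C_0$ with $\psi\in\mathcal M_{i_*}$. The selected index is at most $i_*$. Among the first $i_*$ classes, those not containing $\psi$ are at positive distance from it, and are rejected for small $h$. So $\psi$ and $\tilde\psi$ lie in a common class from a fixed finite list, and $\|\tilde\psi-\psi\|\le2i_*h^q$. Theorem 5.1 gives $\operatorname{dist}_H(Z(\tilde\psi),Z(\psi))=O(h^q)$. Since $w$ is Lipschitz on $X$, the result follows. ☐

The rule searches infinite dimensional classes and is not a practical algorithm. It shows that under these hypotheses no singularity limits the order to which the solution set is determined by the discrete problem.

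Only the case $\lambda=1$ of (H3) was used. A parameter $\mu\in[-1,1]$ can be included by adjoining unknowns $\mu,\mu'$ and the equation $\mu^2+\mu'^2=1$. When the enlarged system satisfies the hypotheses, the theorem recovers an entire bifurcation diagram.

## 7. Steady flow and the limits of the theory.

On a bounded Lipschitz domain in two or three dimensions, consider
$$-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\qquad\operatorname{div}u=0,\qquad u=0\text{ on the boundary}. \tag{7.1}$$
Let $S:H^{-1}\to H_0^1$ give the velocity of the Stokes problem. Let $S_h$ be its mixed finite element version, defined by $S_hg\in V_h$ and $\nu(\nabla S_hg,\nabla v)=\langle g,v\rangle$ for all $v\in V_h$. Here $V_h\subset H_0^1$ is the space of discretely divergence free velocities. Assume the usual linear estimates, for an integer $k\ge1$ and $0\le j\le k$:
$$\begin{gathered}\|Sg\|_{H^{j+1}}\le C\|g\|_{H^{j-1}},\\ \|(S-S_h)g\|_{L^2}+h\|(S-S_h)g\|_{H^1}\le Ch^{j+1}\|g\|_{H^{j-1}}.\end{gathered} \tag{7.2}$$
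For example, these hold with $k=1$ for the standard stable conforming elements on convex polygons and polyhedra [9], [11].

Take $Y=H^{-1}$, $Y_0=H^{k-1}$, $T=G\circ S$, and $T_h=G\circ S_h$, where
$$G(u)=f-N(u,u),\qquad\langle N(u,v),w\rangle=\tfrac12\int\big[(u\cdot\nabla v)\cdot w-(u\cdot\nabla w)\cdot v\big].$$

THEOREM 7.1. *Let $\nu>0$ and $f\in H^{k-1}$ be arbitrary, and assume* (7.2). *Let the coarse mesh size $H$ be of order $h^\beta$, with $k/(k+1)<\beta\le1$, and put $u_h=S_h\hat g_H$. For $n\ge n_0$ and almost all $a$, there is a solution $\bar u$ of* (7.1) *such that*
$$\|u_h-\bar u\|_{H^1}=O(h^k).$$
*The computation takes $H^{-o(1)}$ Stokes solves on the coarse mesh and one on the fine mesh. Moreover, with $Z_H$ from Theorem* 6.1, *the set $S_hZ_H$ is within $O(h^k)$ of the set of all solutions of* (7.1), *in the Hausdorff distance of $H^1$.*

*Proof.* $T$ and $T_h$ are continuous quadratic maps, hence entire. For divergence free $u$, $N(u,u)=\operatorname{div}(u\otimes u)$. The compact embedding $H_0^1\subset L^4$ then gives (H1). At a zero of (3.1), $u=Sg$ satisfies
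$$\nu\|\nabla u\|_{L^2}^2=\langle\lambda f+(1-\lambda)a,u\rangle .$$
This bounds $u$, and then $g$, so (H2) holds.

For (H3), let $g$ be complex and bounded in $H^{-1}$. Put $u=Sg$ and $e=u-S_hg$. Then
$$T_h(g)-T(g)=N(u,e)+N(e,u-e),\qquad\langle N(u,e),w\rangle=-\int(u\cdot\nabla w)\cdot e .$$
By Hölder's inequality the norm of the difference is at most $C\|e\|_{L^3}\le C\|e\|_{L^2}^{1/2}\|e\|_{H^1}^{1/2}\le Ch^{1/2}$. So $\sigma=1/2$.

Suppose also that $g-\lambda T(g)$ is bounded in $H^{k-1}$. Then so is $g+\lambda(u\cdot\nabla)u$. Now $(u\cdot\nabla)u\in L^{3/2}\subset[H^{-1},L^2]_{1/2}$, so interpolation in (7.2) gives $u\in H^{3/2}\subset W^{1,3}$. Hence $(u\cdot\nabla)u\in L^2$ and $u\in H^2$. For $j\ge1$, $u\in H^{j+1}$ implies $(u\cdot\nabla)u\in H^j$. By induction $g$ is bounded in $H^{k-1}$. Since $u$ is bounded in $L^\infty$ and $W^{1,3}$,
$$\|T_h(g)-T(g)\|\le C\big(\|e\|_{L^2}+\|e\|_{H^1}^2\big)\le Ch^{k+1}.$$
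So $q=k+1$. With $\bar u=S\bar g$, Theorem 4.1 gives
$$\|u_h-\bar u\|_{H^1}\le\|(S_h-S)\bar g\|_{H^1}+C\|\hat g_H-\bar g\|\le Ch^k+H^{k+1-o(1)},$$
and the last term is $o(h^k)$. Since $Z$ is bounded in $H^{k-1}$, the assertion about all solutions follows in the same way from Theorem 6.1.

For the computation, the substitution $u=S_Hg$ turns the discrete homotopy into the finite dimensional system
$$u=S_H\big(\lambda G(u)+(1-\lambda)a\big),\qquad u\in V_H,$$
from which $g=\lambda G(u)+(1-\lambda)a$ is recovered. If $(\tau,y)$ solves the linearized equation in $Y$ with right side $\lambda DG(u)v$, then $(\tau,v+S_Hy)$ solves the linearized equation in $V_H$ with right side $v$. So the bounds used in Corollary 4.1 carry over. In the energy inner product, each evaluation and each product with the Jacobian or its adjoint takes one Stokes solve. ☐

Nothing was assumed about the size of the data, uniqueness, isolation, or the linearization at a solution. Up to a term $o(h^k)$, the error is that of the linear Stokes problem with the same exact solution.

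Two restrictions cannot be removed. First, the constants must depend on the problem. The equations $x^3=0$ and $x^3=h^q$ can have the same approximation at mesh size $h$, while their solutions are $h^{q/3}$ apart. Second, smoothness cannot replace analyticity, even for the gradient of a convex function of one variable.

PROPOSITION 7.1. *Let $\omega(h)>0$ tend to zero with $h$, and let $\mathcal R$ be any rule assigning a real number to a mesh size and a function. There are a nondecreasing $C^\infty$ function $F:E\to E$ with exactly one zero $\bar x$, numbers $h_k\to0$, and $C^\infty$ functions $F_k$, such that*
$$\|F_k-F\|_{C^k}\le h_k^k,\qquad|\mathcal R(h_k,F_k)-\bar x|\ge k\,\omega(h_k).$$

*Proof.* Put $I_1=[0,1]$. Given $I_k$, choose a smooth nondecreasing $\phi_k$ with zero set $I_k$ and with $\|\phi_k\|_{C^k}\le2^{-k}h_i^i$ for all $i<k$. Put $F_k=\phi_1+\dots+\phi_k$, and choose $h_k<1/k$ with $k\,\omega(h_k)\le|I_k|/4$. The first or the last quarter of $I_k$ is at distance at least $|I_k|/4$ from $\mathcal R(h_k,F_k)$; call it $I_{k+1}$. Then $F=\sum\phi_k$ is smooth and nondecreasing, and its only zero is the common point of the $I_k$. Both inequalities hold by construction. ☐

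The map $T(x)=x-F(x)$ is compact and satisfies (H2), and the approximations are accurate to every order. Of the hypotheses in §2, only analyticity is missing.
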